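# A Short Proof of Corrected Regret and Fit Bounds for Online Federated Learning Auctions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The main theorem on FLORA, the federated learning auction of Yuan, Jiao, Zhu, and Zhang, bounds its dynamic regret and dynamic fit. We give a short, self-contained proof of a corrected form of this theorem, with smaller constants. The fit bound holds in the original bilinear model under the original assumptions, provided that the Slater point meets the data-volume constraint and the rounding preserves means. The regret bound follows from one potential inequality when the functions are convex and the constraints are Lipschitz with the constant used in the published proof. That proof relies on both properties without assuming them. A correction is unavoidable: the regret bound as printed is false, as we show by an instance with constant inputs and an initial point from which the regret is linear. For the bilinear model, we recover a regret bound of the same form by running the same recursion in lifted variables.**

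## I. Introduction

Federated learning drains the batteries of the devices that take part in it, so a server may have to pay for their participation. FLORA [1] does so through repeated auctions. In each time slot it takes a primal-dual step on a relaxed social cost minimization problem and rounds the result to a set of winners. Its main guarantee [1, Theorem 2] bounds the dynamic regret, which is the excess cost over the per-slot optima, and the dynamic fit, which is the accumulated violation of the long-term constraints.

A short and complete proof of this guarantee has to meet three challenges.

- **Challenge 1: Alternating updates.** The primal step uses the already updated multiplier and the exact constraint function. The argument in [1, Lemma 1] treats a different step, with the old multiplier and a linearized constraint.
- **Challenge 2: Imported estimates.** The published fit bound rests on a multiplier bound cited from [2] and on a cited Jensen-gap inequality.
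- **Challenge 3: Unstated hypotheses.** The proof of [1, Lemma 2] uses convexity in the primal variable, and [1, (18)] uses a Lipschitz constant for the constraints. Neither is assumed, and the auction model is not convex.

In this paper, we make the alternation do the work. The updated multiplier satisfies an exact identity that turns the constraint term of the primal step into a telescoping difference. One lemma then replaces the three lemmas of [1], and no dual regret bound, saddle gap, or free multiplier is needed. The fit needs only a short drift argument that uses no convexity. The Jensen gap is zero.

We do not prove the regret bound under the printed assumptions alone, because it is false there (Proposition 1). We prove a stronger inequality under the two unstated hypotheses, and show that neither can be removed from it. We also modify the algorithm so that both hypotheses hold for the auction model. Payments and truthfulness are outside our scope.

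Section II reviews earlier analyses, and Section III gives the model. Section IV states the bounds, Section V treats the lifted algorithm, and Section VI presents the counterexamples. Section VII concludes. Appendices A and B contain the whole proof of the corrected theorem.

## II. Related Work

We sort earlier work into three groups and then say what we take from each.

**Saddle-Point Analyses:** Mahdavi et al. [3] add a primal and a dual regret inequality and then optimize a free multiplier. The proof in [1] follows this pattern. Chen et al. [4] introduced the recursion that FLORA uses, and theirs is the closest analysis. For convex functions on a fixed domain, they prove the fit bound that reappears in [1]. Their regret bound is different: it contains the multiplier bound times the total variation of the constraints.

**Drift Analyses:** Neely and Yu [5] combine a quadratic drift with a proximal inequality, for a different dual update and a static comparator. They bound the multipliers by summing over time windows. Sinha and Vaze [6] weight the constraint by an already updated queue, and Yu et al. [7] regularize the dual update. These last two works avoid Slater's condition by using other algorithms.

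**Convexification:** Replacing a product by a new variable and passing to a convex hull goes back to McCormick [8] and Balas [9]. Sid-Ali et al. [10] use randomization to convexify an online problem with long-term constraints.

Our proof of the fit bound is the drift argument of [4]. We add only that it survives without convexity and with changing domains. For the regret, we use the standard proximal inequality [11] and the path-length summation of Zinkevich [12]. Our dual identity expresses the known principle that a player who moves second has no regret [13], which also underlies [6]. The simplification lies in applying it to this recursion. Table I compares the resulting proofs.

TABLE I: Ingredients of the regret bound for the FLORA recursion

| Reference | Treatment of the dual variable | Uses a multiplier bound | Term of order $\mu D^2T$ |
|---|---|---|---|
| [1] | Dual regret, saddle gap, free multiplier | No | Yes |
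| [4] | Drift and constraint variation | Yes | Yes |
| This work | Identity (9) | No | No |

## III. Model and Problem Formulation

### A. System Modeling

There are $I$ devices and $T$ slots. In slot $t$, device $i$ has a price $c_{i,t}\ge0$, a local accuracy $\theta_{i,t}\in(0,1)$, a data volume $d_{i,t}$, and an energy use $E_{i,t}\ge0$ per global iteration. Its total energy budget is $\Omega_i$. The server has an aggregation cost $m_t\ge0$ and requires a data volume $q_t$. These inputs do not depend on the random choices of the algorithm.

A relaxed decision $X=(x,K)$ consists of selection levels $x$ and a number $K$ of global iterations. Since [1] assumes a bounded domain, we take $\mathcal X=[0,1]^I\times[K_-,K_+]$ with $1\le K_-<K_+$. The *auction model* is

$$
\begin{aligned}
f_t(X)&=\textstyle\sum_i x_i(c_{i,t}+m_tK), & C_t&=\{X\in\mathcal X: d_t^\top x\ge q_t\},\\
g_{t,i}(X)&=E_{i,t}x_iK-\Omega_i/T, & g_{t,I+i}(X)&=\theta_{i,t}x_iK-K+1 .
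\end{aligned}\tag{1}
$$

### B. Problem Formulation

The relaxed problem is to minimize $\sum_t f_t(X_t)$ subject to $X_t\in C_t$ and $\sum_t g_t(X_t)\preceq0$. The original problem also requires $x_t\in\{0,1\}^I$.

Unless we name the auction model, we allow any compact convex set $\mathcal X$, nonempty closed convex sets $C_t\subseteq\mathcal X$, differentiable $f_t$, and continuous vector functions $g_t$. Norms are Euclidean, and $[\cdot]^+$ is the coordinatewise positive part.

## IV. Online Social Cost Minimization

### A. Online Fractional Algorithm

Fix step sizes $\alpha,\mu>0$. Starting from $\lambda_1=0$ and any $X_1\in\mathcal X$, Algorithm 2 of [1] computes

$$\lambda_{t+1}=[\lambda_t+\mu g_t(X_t)]^+,\tag{2}$$

$$X_{t+1}\in\arg\min_{X\in C_t}\Big\{\ell_t(X)+\frac{\|X-X_t\|^2}{2\alpha}\Big\},\tag{3}$$

where $\ell_t(X)=\nabla f_t(X_t)^\top(X-X_t)+\lambda_{t+1}^\top g_t(X)$.

### B. Randomized Rounding

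In the auction model, $X_t=(x_t,K_t)$ is rounded to $\bar X_t=(\bar x_t,K_t)$ with $\bar x_t\in\{0,1\}^I$. We require only that the rounding *preserve means*, that is, $\mathbb E\bar x_t=x_t$.

Algorithm 3 of [1] is designed to do this. It scales $x_t$ by a random factor of mean one and then makes pairwise moves of mean zero. Its pseudocode leaves three cases open: an integral weighted sum $d_t^\top x_t$, a scaling that could push a coordinate above one, and a single leftover fraction. Means are preserved if we skip the scaling in the first two cases and round a leftover fraction up with probability equal to its value.

### C. Regret and Fit Analysis

**Metrics:** Let $X_t^*$ minimize $f_t$ over $\{X\in C_t:g_t(X)\preceq0\}$, and let $\bar X_t^*$ be a minimizer with integral $x$. Each is assumed to exist whenever the corresponding regret is mentioned. Put $P=\sum_{t=2}^T\|X_t^*-X_{t-1}^*\|$ and

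$$
\begin{aligned}
\mathrm{Dreg}&=\textstyle\sum_t\big(\mathbb Ef_t(\bar X_t)-f_t(\bar X_t^*)\big), &
\mathrm{Dfit}&=\big\|[\textstyle\sum_t\mathbb Eg_t(\bar X_t)]^+\big\|,\\
\widetilde{\mathrm{Dreg}}&=\textstyle\sum_t\big(f_t(X_t)-f_t(X_t^*)\big), &
\widetilde{\mathrm{Dfit}}&=\big\|[\textstyle\sum_t g_t(X_t)]^+\big\| .
\end{aligned}
$$

**Assumptions:** The assumptions of [1] are the following, for all $t$.

- **(A1)** $\|\nabla f_t\|\le G$ and $\|g_t\|\le D$ on $\mathcal X$.
- **(A2)** $\mathcal X$ has diameter at most $R$.
- **(A3)** There are $\varepsilon>0$ and $\hat X\in\bigcap_tC_t$ with $g_t(\hat X)\preceq-\varepsilon\mathbf 1$.
- **(A4)** $\varepsilon>V:=\max_{t<T}\max_{X\in\mathcal X}\|[g_{t+1}(X)-g_t(X)]^+\|$.

In [1], $\hat X$ is called an interior point. We read this as including $\hat X\in C_t$, since otherwise the fit bound fails (Proposition 1(iii)). The two unstated hypotheses are as follows.

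- **(C)** Each $f_t$ and each coordinate of $g_t$ is convex.
- **(L)** Each $g_t$ is $L$-Lipschitz.

**The published statement:** Let $L_0=(D^2-(\Omega_{\max}/T)^2)^2$, the value that plays the role of $L$ in [1, (18)]. With a Jensen-gap constant $J\ge0$, Theorem 2 of [1] asserts that

$$\mathrm{Dreg}\le\widetilde{\mathrm{Dreg}}\le\frac{R^2+RP}{\alpha}+\frac{\mu D^2T}{2}+2\alpha G^2T+2\alpha L_0^2\sum_{t=1}^T\|\lambda_t\|^2,\tag{4}$$

$$\mathrm{Dfit}\le\widetilde{\mathrm{Dfit}}+J\le D+\frac{2GR+R^2/(2\alpha)+\mu D^2/2}{\mu(\varepsilon-V)}+J.\tag{5}$$

We prove the following two theorems, for all $\alpha,\mu>0$.

**Theorem 1.** *In the auction model with mean-preserving rounding, $\mathrm{Dreg}\le\widetilde{\mathrm{Dreg}}$ and $\mathrm{Dfit}=\widetilde{\mathrm{Dfit}}$.*

*Proof.* See Appendix A. □

**Theorem 2.** *(a) Under (A1), (A2), (C), and (L),*

$$\widetilde{\mathrm{Dreg}}\le\frac{R^2+2RP}{2\alpha}+\frac\alpha2\sum_{t=1}^T\big(G+L\|\lambda_t\|\big)^2.\tag{6}$$

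*The same holds against any comparators $U_t\in C_t$ with $g_t(U_t)\preceq0$, with $P$ denoting their path length.*

*(b) Under (A1)–(A4), with no convexity of $f_t$ or $g_t$,*

$$\widetilde{\mathrm{Dfit}}\le D+\frac{GR+R^2/(2\alpha)+\mu D^2/2}{\mu(\varepsilon-V)}.\tag{7}$$

*Proof.* See Appendix B. □

Theorems 1 and 2(b) give (5), with $J=0$ and with $GR$ in place of $2GR$. Since $(a+b)^2/2\le a^2+b^2$, inequality (6) with $L=L_0$ gives the bound in (4), with its second term removed and its last two terms halved.

Neither (4) nor (6) is sublinear until the multipliers are controlled. For small steps, the lemma behind (6) controls them too, even without (A4).

**Corollary 1.** *Assume (A1)–(A3), (C), and (L), and put $B=\sqrt{R^2+(GR+1)^2/\varepsilon^2}$. If $\alpha=\mu\le1$ and $\alpha(G+L(B+D))^2\le2$, then*

$$\widetilde{\mathrm{Dreg}}\le\frac{R^2+2RP}{2\alpha}+\frac{\alpha T(G+LB)^2}{2},\qquad\widetilde{\mathrm{Dfit}}\le\frac B\alpha .$$

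*Proof.* See Appendix C. □

## V. Lifting the Auction Model

### A. Lifted Algorithm

The products $x_iK$ in (1) violate (C), so we make them variables. Let $\psi(x,K)=(x,K,Kx)$. Writing $y_i$ for $x_iK$ in (1) defines *affine* functions $f'_t,g'_t$ of $(x,K,y)$ with $f_t=f'_t\circ\psi$ and $g_t=g'_t\circ\psi$. Put $\mathcal X'=\operatorname{conv}\psi(\mathcal X)$ and $C'_t=\operatorname{conv}\psi(C_t)$.

The map $\psi$ is affine in $K$ and in $x$ separately. Hence every point of $\mathcal X'$ has the form

$$Z=(1-p)\,\psi(x^-,K_-)+p\,\psi(x^+,K_+),\qquad p\in[0,1],\quad x^\pm\in[0,1]^I,$$

and $C'_t$ is obtained by also requiring $d_t^\top x^\pm\ge q_t$.

The *lifted algorithm* runs (2)–(3) on $(f'_t,g'_t,C'_t)$ and produces points $Z_t$. In the variables $p$, $(1-p)x^-$, and $px^+$, each primal step is a convex quadratic program. In slot $t$, the algorithm picks $(x^+,K_+)$ with probability $p$ and $(x^-,K_-)$ otherwise. It then rounds the selection vector, preserving means.

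### B. Regret and Fit Analysis

**Theorem 3.** *Consider the auction model under (A1)–(A3). Put $\kappa=\sqrt{1+I+K_+^2}$ and $L=\sqrt{1+I+\max_{i,t}E_{i,t}^2}$, and replace $(R,P)$ by $(\kappa R,\kappa P)$. Then $\mathrm{Dreg}$ of the lifted algorithm obeys the bound in (6). If (A4) holds, its $\mathrm{Dfit}$ obeys the bound in (7). Under the step-size conditions of Corollary 1, both obey the bounds of that corollary.*

*Proof.* See Appendix D. □

If the constants do not depend on $T$, the choice $\alpha=\mu=T^{-1/2}$ gives $\mathrm{Dreg}=O((1+P)\sqrt T)$ and $\mathrm{Dfit}=O(\sqrt T)$. This guarantee concerns a modified algorithm, which plays only the two extreme values of $K$. As in [1], the fit measures violations in expectation and in aggregate, not slot by slot.

## VI. Counterexamples

**Proposition 1.** *For every $T$ and all but countably many $\alpha=\mu\in(0,1]$, there are instances and initial points on which (2)–(3) behave as follows. The constants $G,D,R,\varepsilon,V$ do not depend on $T$ or $\alpha$.*

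*(i) An auction instance with constant inputs satisfies (A1)–(A4) and (L) with $L=L_0$. It has $P=0$ and $\|\lambda_t\|\le2/5$, yet $\mathrm{Dreg}\ge0.18\,T$.*

*(ii) An instance with affine functions, outside the auction model, satisfies (A1)–(A4). It has $P=0$ and $\|\lambda_t\|\le2$, yet $\widetilde{\mathrm{Dreg}}\ge T-2/\alpha$.*

*(iii) An auction instance whose relaxation is feasible in every slot satisfies (A1)–(A4), except that $\hat X$ lies only in the interior of $\mathcal X$. It has $\widetilde{\mathrm{Dfit}}\ge(T-1)/24$.*

*Parts (i) and (iii) hold for every $\alpha=\mu\in(0,1]$.*

*Proof.* See Appendix E. □

Take $\alpha=\mu$ of order $T^{-1/3}$, as in [1, Corollary 1]. In part (i), the right side of (4) is then $O(T^{2/3})$. Since [1] does not restrict the initial point, this refutes (4) as printed and shows that (C) cannot be dropped. Part (ii) shows that no function of $G,D,R,\varepsilon,V$ can replace $L$ for general convex instances, even with the extra terms of (4). Part (iii) justifies our reading of (A3).

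## VII. Conclusion

For convex functions and Lipschitz constraints, the regret bound of FLORA's recursion reduces to a proximal inequality and an identity for the updated multiplier. The fit bound needs neither hypothesis, and mean-preserving rounding costs nothing in either metric. In the bilinear auction model, the original algorithm can stay with a suboptimal set of winners forever, while the lifted algorithm has a regret bound of the intended form.

## Appendix

### A. Proof of Theorem 1

For fixed $K$, the functions in (1) are affine in $x$, and rounding leaves $K$ unchanged. Hence $\mathbb Ef_t(\bar X_t)=f_t(X_t)$ and $\mathbb Eg_t(\bar X_t)=g_t(X_t)$. Also $f_t(\bar X_t^*)\ge f_t(X_t^*)$, since $X_t^*$ minimizes over a larger set. □

### B. Proof of Theorem 2

Define the potential

$$W_t(U)=\frac{\|X_t-U\|^2}{2\alpha}+\frac{\|\lambda_t\|^2}{2\mu}.$$

**Lemma 1.** *Under (A1), (C), and (L), every $U\in C_t$ satisfies*

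$$f_t(X_t)-f_t(U)-\lambda_{t+1}^\top g_t(U)\le W_t(U)-W_{t+1}(U)+\frac\alpha2\big(G+L\|\lambda_{t+1}\|\big)^2.\tag{8}$$

*Proof.* The function $\ell_t$ is convex and $M$-Lipschitz, where $M=G+L\|\lambda_{t+1}\|$. Thus

$$
\begin{aligned}
\ell_t(X_t)-\frac{\alpha M^2}{2}&\le\ell_t(X_{t+1})+\frac{\|X_{t+1}-X_t\|^2}{2\alpha}\\
&\le\ell_t(U)+\frac{\|X_t-U\|^2-\|X_{t+1}-U\|^2}{2\alpha}.
\end{aligned}
$$

The first step uses $Ms\le\alpha M^2/2+s^2/(2\alpha)$. The second holds because $X_{t+1}$ minimizes the $(1/\alpha)$-strongly convex objective of (3) over $C_t$.

On the right, convexity of $f_t$ gives $\ell_t(U)\le f_t(U)-f_t(X_t)+\lambda_{t+1}^\top g_t(U)$. On the left, apply $z^\top[z]^+=\|[z]^+\|^2$ to $z=\lambda_t+\mu g_t(X_t)$:

$$\ell_t(X_t)=\lambda_{t+1}^\top g_t(X_t)=\frac{\|\lambda_{t+1}\|^2-\lambda_{t+1}^\top\lambda_t}{\mu}\ge\frac{\|\lambda_{t+1}\|^2-\|\lambda_t\|^2}{2\mu}.\tag{9}$$

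Substituting both bounds gives (8). □

**Regret.** For $t<T$, use (8) with $U=U_t$ and drop the term $-\lambda_{t+1}^\top g_t(U_t)\ge0$. For the last slot, use

$$f_T(X_T)-f_T(U_T)\le G\|X_T-U_T\|\le W_T(U_T)+\alpha G^2/2 .$$

Since $\lambda_1=0$, the error terms add up to the last term of (6). The potentials add up to

$$W_1(U_1)+\sum_{t=2}^T\frac{\|X_t-U_t\|^2-\|X_t-U_{t-1}\|^2}{2\alpha}\le\frac{R^2+2RP}{2\alpha},$$

because each numerator is at most $2R\|U_t-U_{t-1}\|$. This proves (a).

**Fit.** By (2), $\lambda_{T+1}\succeq\mu\sum_tg_t(X_t)$ and $\lambda_{T+1}\succeq0$, so

$$\widetilde{\mathrm{Dfit}}\le\|\lambda_{T+1}\|/\mu.\tag{10}$$

For $2\le t\le T$, compare $X_t$ with $\hat X\in C_{t-1}$ in the minimization that defines $X_t$. Since $\mathbf 1^\top\lambda_t\ge\|\lambda_t\|$, this gives

$$\lambda_t^\top g_{t-1}(X_t)\le GR+\frac{R^2}{2\alpha}-\varepsilon\|\lambda_t\|.$$

Replacing $g_{t-1}$ by $g_t$ raises the left side by at most $V\|\lambda_t\|$. With $\Lambda=(GR+R^2/(2\alpha)+\mu D^2/2)/(\varepsilon-V)$, it follows that

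$$\|\lambda_{t+1}\|^2\le\|\lambda_t+\mu g_t(X_t)\|^2\le\|\lambda_t\|^2+2\mu(\varepsilon-V)(\Lambda-\|\lambda_t\|).$$

So $\|\lambda_t\|$ starts at zero, grows by at most $\mu D$ per slot, and cannot grow while it exceeds $\Lambda$. Hence $\|\lambda_{T+1}\|\le\Lambda+\mu D$, and (10) proves (b). □

### C. Proof of Corollary 1

Let $S_t=2\alpha W_t(\hat X)=\|X_t-\hat X\|^2+\|\lambda_t\|^2$. We show by induction that $S_t\le B^2$ for $t\le T+1$, starting from $S_1\le R^2$.

If $S_t\le B^2$, then $\|\lambda_{t+1}\|\le B+D$, so the last term of (8) is at most $1$. Taking $U=\hat X$ in (8) gives

$$S_{t+1}-S_t\le2\alpha\big(GR+1-\varepsilon\|\lambda_{t+1}\|\big).$$

Thus either $S_{t+1}\le S_t$ or $\|\lambda_{t+1}\|\le(GR+1)/\varepsilon$. In both cases $S_{t+1}\le B^2$. Now insert $\|\lambda_t\|\le B$ into (6) and (10). □

### D. Proof of Theorem 3

We check the hypotheses for the lifted instance. Its functions are affine, so (C) holds. Writing $\Delta$ for the difference between two points, we have

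$$\|\Delta(Kx)\|\le K_+\|\Delta x\|+\sqrt I\,|\Delta K|,\qquad\|\Delta g'_t\|\le\sqrt{1+\max_iE_{i,t}^2}\;\|\Delta y\|+\sqrt I\,|\Delta K|.$$

By the Cauchy–Schwarz inequality, $\psi$ is $\kappa$-Lipschitz and $g'_t$ is $L$-Lipschitz. In particular, $\mathcal X'$ has diameter at most $\kappa R$.

Since $K\ge1$, we have $\|\nabla f'_t\|^2=\sum_i(c_{i,t}^2+m_t^2)\le\sum_i(c_{i,t}+m_tK)^2\le G^2$. The functions $\|g'_t\|$ and $\|[g'_{t+1}-g'_t]^+\|$ are convex, so their bounds $D$ and $V$ extend from $\psi(\mathcal X)$ to its convex hull. The point $\psi(\hat X)$ satisfies (A3).

The played decision satisfies $\mathbb E\psi(\bar X_t)=Z_t$. Hence $\mathbb Ef_t(\bar X_t)=f'_t(Z_t)$ and $\mathbb Eg_t(\bar X_t)=g'_t(Z_t)$. The comparators $U_t=\psi(X_t^*)$ are feasible, have path length at most $\kappa P$, and satisfy $f'_t(U_t)\le f_t(\bar X_t^*)$. Theorem 2 and the multiplier bound of Appendix C now give the claims. □

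### E. Proof of Proposition 1

Parts (i) and (ii) exploit the bounded orbits of alternating descent-ascent on a bilinear function, a phenomenon studied in [14]. For an angle $\varphi\in(0,\pi)$, put $a_t=1-\cos((t-1)\varphi)$ and $s_t=\sin((t-\frac12)\varphi)$. Then $a_1=0$, $0\le a_t\le2$, and

$$a_{t+1}-a_t=2\sin(\varphi/2)\,s_t,\qquad s_{t+1}-s_t=2\sin(\varphi/2)\,(1-a_{t+1}).\tag{11}$$

**(i)** Take $I=17$, $K\in[1,3]$, $m_t=1/10$, $q_t=16$, $E_{i,t}=1$, and $\Omega_i=4T$. Device 1 has $(c,\theta,d)=(18,\frac12,16)$, and each other device has $(c,\theta,d)=(1,\frac15,1)$.

The point $\hat X=(\frac34\mathbf 1,\frac52)$ gives (A3) with $\varepsilon=\frac12>V=0$. Each of the 34 coordinates of $g_t$ is $\sqrt{10}$-Lipschitz. Evaluating $g_t$ at $x=0$ gives $D^2\ge272$, so $L_0\ge256^2>\sqrt{340}$ and (L) holds with $L=L_0$. We use the same optimum in every slot, so $P=0$.

Let $\sin(\varphi/2)=\alpha/4$, and let $e_1$ be the first unit vector. Start from $X_1=(e_1,2-\alpha/20)$. We claim that

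$$x_t=e_1,\qquad K_t=2-s_t/5,\qquad\lambda_{t,I+1}=a_t/5,$$

and that all other multipliers are zero. At such a point, $g_{t,I+1}=s_t/10$ and all other constraints are negative. By (11), the dual update is as claimed.

The objective of (3) is a quadratic whose Hessian has smallest eigenvalue at least $1/\alpha-1/5>0$. It therefore suffices to check first-order optimality at $(e_1,K_{t+1})$. The partial derivative in $K$ is $(1-a_{t+1})/10+(K_{t+1}-K_t)/\alpha$, which vanishes by (11). The partial derivatives in $x_1$ and in each $x_j$ with $j\ge2$ are

$$r_1=18+\frac{K_t}{10}+\frac{a_{t+1}K_{t+1}}{10}\le18.66,\qquad r=1+\frac{K_t}{10}\ge1.18 .$$

On $C_t$ we have $\sum_{j\ge2}x_j\ge16(1-x_1)$, and so

$$r_1(x_1-1)+r\sum_{j\ge2}x_j\ge(16r-r_1)(1-x_1)\ge0 .$$

This proves the claim by induction.

The selection $e_1$ is already integral, and it costs $18+K_t/10\ge18.18$ per slot. Selecting the other sixteen devices with $K=5/4$ is feasible and costs $18$.

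**(ii)** Let $\sin(\varphi/2)=\alpha/2$, and exclude the countably many $\alpha$ for which $\varphi/\pi$ is rational. Then $a_t>0$ for $t\ge2$. Choose $\rho\in(0,1]$ with $2\rho^2\le\alpha a_t$ for $2\le t\le T+1$. On $\mathcal X=C_t=[-4,4]\times[-\rho,\rho]$, let

$$f_t(y,z)=-y,\qquad g_t(y,z)=\big(y+(-1)^tz/\rho,\;\;y-(-1)^tz/\rho\big).$$

The assumptions hold with $G=1$, $D=6$, $R=9$, $V=2$, $\varepsilon=3$, and $\hat X=(-3,0)$. The optimum is $(0,0)$ in every slot.

We claim that $X_t=(s_t-1,(-1)^t\rho)$ and $\lambda_t=(a_t,0)$ solve (2)–(3). Indeed, $g_t(X_t)=(s_t,s_t-2)$, so (11) gives the dual update and the update of $y$. The unconstrained update of $z$ is $(-1)^t(\rho-\alpha a_{t+1}/\rho)$, which is clipped to $(-1)^{t+1}\rho$. The regret is

$$\sum_t(1-s_t)=T-a_{T+1}/\alpha\ge T-2/\alpha .$$

**(iii)** Take $I=2$, $K\in[1,3]$, $\Omega_i=T$, and $c_{i,t}=m_t=1$. Let $b_t=(1,\frac43)$ for odd $t$ and $b_t=(\frac43,1)$ for even $t$. Set $E_{i,t}=\theta_{i,t}=b_{i,t}/2$, $d_t=12\,b_{t+1}$, and $q_t=25$.

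The point with $x_i=1/b_{i,t}$ and $K=2$ lies in $C_t$ and has $g_t=0$. We start at this point for $t=1$. The point $\hat X=(0.1,0.1,2)$ has slack at least $\varepsilon=0.8>V=1/\sqrt2$.

For $t\ge2$, the condition $X_t\in C_{t-1}$ gives $b_t^\top x_t\ge25/12$. Hence $\mathbf 1^\top g_t(X_t)=K_t(b_t^\top x_t-2)\ge1/12$. Summing over $t$ and using $\|[v]^+\|\ge\mathbf 1^\top v/2$ for $v\in\mathbb R^4$ gives $\widetilde{\mathrm{Dfit}}\ge(T-1)/24$. □
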